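# A SHORT PROOF OF THE CORRECTED NORMAL LIMIT FOR LOCAL LIKELIHOOD IN SEMIPARAMETRIC LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Li, Zhang, Doksum and Nordheim (2010) state a joint normal limit and a process limit for the local likelihood estimator in partially linear logistic regression. We show that both statements are false as printed, and give a short proof of the corrected normal limit. We assume bounded covariates with a bounded design density, a twice continuously differentiable nonparametric component, nondegenerate local information, and a symmetric square-integrable kernel of compact support. With centering at the population maximizer, the result holds for every bandwidth with $h\to0$ and $nh\to\infty$. The proof applies one elementary lemma to the population and then to the sample, and finishes with the Lindeberg–Feller theorem. On a set of regular values of the smoothing variable, the studentized process converges weakly if and only if the set is finite.

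*Key words and phrases:* Asymptotic normality, local likelihood, self-concordance, semiparametric logistic regression model, simultaneous confidence interval.

## 1. Introduction

Generalized partially linear models let one covariate act through an unspecified curve while the others keep interpretable coefficients. We consider a binary response. The data $(\mathbf X_i,Z_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(\mathbf X,Z,Y)\in\mathcal X\times\mathcal Z\times\{0,1\}$, where $\mathcal X\subset\mathbb R^k$, $\mathcal Z\subset\mathbb R$, and

$$
P(Y=1\mid \mathbf X,Z)=\pi\{\eta(\mathbf X,Z)\},\qquad \eta(\mathbf x,z)=\mathbf x^T\boldsymbol\beta+\gamma(z),\qquad \pi(u)=\frac1{1+e^{-u}}. \tag{1.1}
$$

Li, Zhang, Doksum and Nordheim (2010), hereafter LZDN, base their inference for $\eta$ on two results. Their Theorem 3.1 asserts that the local likelihood estimator is asymptotically normal at finitely many points whenever $h\to0$ and $nh\to\infty$. Their Theorem 4.1 asserts that the studentized estimator converges weakly to a Gaussian field on $\mathcal X\times\mathcal Z$.

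Neither theorem can be proved literally, because both are false as printed. There are three problems.

1. The covariance stated for distinct values of $z$ is wrong. It can give a correlation of $5/4$, whereas the true limit is zero.
2. The explicit bias formula is not accurate enough to center the estimator over the whole stated range of bandwidths.
3. The studentized process is not tight.

We prove the corrected Theorem 3.1, under the conditions of Section 2, with the full range of bandwidths and the same diagonal covariance formula. For Theorem 4.1 we prove the part that survives and disprove the rest.

The usual route to such limits is the convexity lemma of Pollard (1991). It is used by Fan, Heckman and Wand (1995), Carroll, Fan, Gijbels and Wand (1997) and LZDN, and its most economical form is in Hjort and Pollard (1993). One approximates the likelihood by a quadratic, makes the approximation locally uniform, and passes to the maximizers. When this is done on an $(nh)^{-1/2}$-neighborhood of the true parameter, it also requires a bias of order at most $(nh)^{-1/2}$.

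We use an exact linear equation for the maximizer instead (Lemma A.1). For the population it gives the bias. For the sample it gives existence, uniqueness, the rate and the linear representation together. The proof needs no convexity lemma, argmax theorem, fixed point theorem, uniform law of large numbers or preliminary consistency argument.

The ingredients are not new. Lemma A.1 is a variant of Propositions 1 and 2 of Bach (2010) and of Corollary 3.1 of Kuchibhotla (2018), which are the closest earlier results. Bach works with Taylor bounds and the Newton decrement, and Kuchibhotla with the Banach fixed point theorem. We use only Bach's comparison of Hessians and the classical device of checking the score on a sphere (Aitchison and Silvey (1958), Fahrmeir and Kaufmann (1985)). Centering at a population maximizer appears in Hjort and Jones (1996), Kuchibhotla (2018) and Saidi and Kuchibhotla (2026). The failure of tightness is familiar for kernel density estimators (Bickel and Rosenblatt (1973), Stupfler (2016)). Our contribution is the short, self-contained argument assembled from these ideas, together with the corrections.

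Section 2 defines the estimator and lists the conditions. Sections 3 and 4 treat pointwise and simultaneous inference. Section 5 gives the counterexamples, and Section 6 discusses the scope of the results. Proofs are in the Appendix.

## 2. Local Likelihood Estimation

Fix $z\in\mathcal Z$, a kernel $K$ and a bandwidth $h$. Write

$$
T=\frac{Z-z}{h},\qquad K_h=\frac{K(T)}h,\qquad \tilde{\mathbf x}=(\mathbf x^T,1)^T,\qquad \mathbf V=(\mathbf X^T,1,T)^T .
$$

A subscript $i$ denotes the value at the $i$th observation. The local log-likelihood is

$$
\ell_n(\theta)=\frac1n\sum_{i=1}^nK_{h,i}\big\{Y_i\mathbf V_i^T\theta-\log(1+e^{\mathbf V_i^T\theta})\big\},\qquad\theta\in\mathbb R^{k+2}. \tag{2.1}
$$

Let $\hat\theta(z)$ be its maximizer, defined arbitrarily when there is no unique one, and put $\hat\eta(\mathbf x,z)=(\tilde{\mathbf x}^T,0)\hat\theta(z)$. Apart from a rescaling of the slope by $h$, this is the estimator analyzed in the Appendix of LZDN. In particular, $\boldsymbol\beta$ is fitted locally.

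The target is $\theta_0(z)=(\boldsymbol\beta^T,\gamma(z),h\gamma'(z))^T$. Let $\theta_h(z)$ maximize $E\ell_n$, and define the nonrandom bias

$$
b_h(\mathbf x,z)=(\tilde{\mathbf x}^T,0)\{\theta_h(z)-\theta_0(z)\}. \tag{2.2}
$$

Put $\mu_j=\int t^jK(t)\,dt$, $\nu_j=\int t^jK^2(t)\,dt$ and $w=\pi'=\pi(1-\pi)$. We assume the following.

**(C1)** $\mathcal X$ is bounded, $Z$ has a bounded density $f$, and $\gamma$ is twice continuously differentiable on an interval containing $\mathcal Z$.

**(C2)** $K$ is a symmetric density with compact support, and $\nu_0<\infty$.

Inside expectations, $\eta$ stands for $\eta(\mathbf X,Z)$. Define

$$
A_h(z)=E\{K_hw(\eta)\mathbf V\mathbf V^T\},\qquad B_h(z)=hE\{K_h^2w(\eta)\mathbf V\mathbf V^T\},
$$

$$
J(u)=f(u)\,E\{w(\eta)\tilde{\mathbf X}\tilde{\mathbf X}^T\mid Z=u\},
$$

with $J=0$ off $\mathcal Z$. Let $\Psi_h(z)$ be the upper left $(k+1)\times(k+1)$ block of $A_h^{-1}B_hA_h^{-1}$.

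Call $z$ *admissible* if the smallest eigenvalue of $A_h(z)$ stays away from zero as $h\to0$. Call $z$ *regular* if $J(z)$ is nonsingular and $z$ is a Lebesgue point of $J$, for example a point of continuity.

**Remark 2.1.** Conditions (C1) and (C2) follow from those of LZDN, except for $\nu_0<\infty$, which their variance formula presupposes. That formula also inverts $J(z)$. Their assumption that $E(\mathbf X\mathbf X^T\mid Z)$ is nonsingular does not ensure this, as $X\equiv1$ shows, so it has to be read with $\tilde{\mathbf X}$ in place of $\mathbf X$. It then gives $f\ge c$ and $E(\tilde{\mathbf X}\tilde{\mathbf X}^T\mid Z)\succeq cI$ on $\mathcal Z$ for some $c>0$.

Under these two bounds, almost every $z\in\mathcal Z$ is regular by Lebesgue's differentiation theorem. If $\mathcal Z$ is an interval, then every $z\in\mathcal Z$ is admissible, endpoints included. Indeed, $w(\eta)$ is bounded below for $Z$ near $z$. So for $\mathbf a=(\mathbf a_x^T,a_0,a_1)^T$, small $h$ and one choice of sign,

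$$
\mathbf a^TA_h\mathbf a\ge c'\int_{\pm t>0}K(t)\{|\mathbf a_x|^2+(a_0+a_1t)^2\}\,dt,
$$

and the right side is a fixed positive definite form.

## 3. Pointwise Confidence Interval

The following is the corrected form of LZDN's Theorem 3.1.

**Theorem 3.1.** *Assume* (C1) *and* (C2), *and let $h\to0$ and $nh\to\infty$. Take $\mathbf x_1,\dots,\mathbf x_L\in\mathbb R^k$ and admissible points $z_1,\dots,z_L$, not necessarily distinct.*

(i) *Each $\theta_h(z_l)$ exists and is unique for small $h$, and so is each $\hat\theta(z_l)$ with probability tending to one. Moreover $b_h(\mathbf x_l,z_l)=O(h^2)$. The matrices $\Sigma_h$ with entries $\tilde{\mathbf x}_l^T\Psi_h(z_l)\tilde{\mathbf x}_{l'}1\{z_l=z_{l'}\}$ are bounded, and along any sequence on which $\Sigma_h\to\Sigma$,*

$$
\sqrt{nh}\,\Big(\hat\eta(\mathbf x_l,z_l)-\eta(\mathbf x_l,z_l)-b_h(\mathbf x_l,z_l)\Big)_{l=1}^L\to_d N(0,\Sigma). \tag{3.1}
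$$

(ii) *Every regular point $z$ is admissible and satisfies*

$$
\Psi_h(z)\to\Psi(z)=\nu_0J(z)^{-1},\qquad b_h(\mathbf x,z)=\tfrac12\mu_2\gamma''(z)h^2+o(h^2). \tag{3.2}
$$

*Thus, if all $z_l$ are regular,* (3.1) *holds along the whole sequence with $\Sigma_{ll'}=\tilde{\mathbf x}_l^T\Psi(z_l)\tilde{\mathbf x}_{l'}1\{z_l=z_{l'}\}$. If also $nh^5=O(1)$, then $b_h$ may be replaced by its leading term.*

The matrix $\Psi$ is that of LZDN's (A.17), with a stray equality sign removed. The leading bias term is their (A.16), with its missing factor $h^2$ restored. Their expression does not actually depend on $\mathbf x$, because the vector in it is the last column of the matrix being inverted.

LZDN also describe the centering and $\Sigma$ as the actual bias and covariance. The maximizer fails to exist with positive probability, so this reading needs a convention. Fix $M>\max_l|(\boldsymbol\beta^T,\gamma(z_l))|$. Let $\bar\theta=\hat\theta$ when the unique maximizer exists and has norm at most $M$, and let $\bar\theta=0$ otherwise. Define $\bar\eta$ from $\bar\theta$ as before.

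**Corollary 3.2.** *In the setting of* (3.1), *the limit also holds for $\bar\eta$, with convergence of means and covariances. Hence, for $\bar\eta$, one may replace $b_h$ by the exact bias $E\bar\eta-\eta$.*

At a regular point, let $\hat\Psi(z)$ be any consistent estimator of $\Psi(z)$. One choice is $\nu_0$ times the upper left block of $\{-\nabla^2\ell_n(\hat\theta)\}^{-1}$, as shown in the Appendix. Put $\hat\sigma^2(\mathbf x,z)=\tilde{\mathbf x}^T\hat\Psi(z)\tilde{\mathbf x}$. If in addition $nh^5\to0$, the interval

$$
\hat\eta(\mathbf x,z)\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma(\mathbf x,z)/\sqrt{nh}
$$

has limiting coverage $1-\alpha$, where $\Phi$ is the standard normal distribution function.

## 4. Simultaneous Confidence Intervals

LZDN's Theorem 4.1 concerns the process

$$
W_n(\mathbf x,z)=\frac{\sqrt{nh}\,\{\hat\eta(\mathbf x,z)-\eta(\mathbf x,z)-b_h(\mathbf x,z)\}}{\hat\sigma(\mathbf x,z)}. \tag{4.1}
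$$

The next result identifies the sets of regular points on which it converges. Probabilities involving suprema are outer probabilities where necessary.

**Theorem 4.1.** *Assume* (C1) *and* (C2), *and let $h\to0$ and $nh\to\infty$. Let $F$ be a nonempty set of regular points, at each of which $\hat\Psi$ is consistent.*

(i) *If $F$ is finite, then $W_n$ converges weakly in $\ell^\infty(\mathcal X\times F)$ to*

$$
W(\mathbf x,z)=s(\mathbf x,z)^TG_z,\qquad s(\mathbf x,z)=\frac{\Psi(z)^{1/2}\tilde{\mathbf x}}{|\Psi(z)^{1/2}\tilde{\mathbf x}|},
$$

*where the $G_z$ are independent $N(0,I_{k+1})$ vectors.*

(ii) *If $F$ is infinite, then for every $\mathbf x\in\mathcal X$ and $M<\infty$,*

$$
P\Big\{\sup_{z\in F}|W_n(\mathbf x,z)|\le M\Big\}\to0 .
$$

*This remains true if $b_h$ is replaced by any other nonrandom centering. In particular, no subsequence of $W_n$ converges weakly in $\ell^\infty(\mathcal X\times F)$.*

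Under the conditions of Remark 2.1 there are infinitely many regular points. So the process limit on $\mathcal X\times\mathcal Z$ cannot be rescued by changing its covariance or its nonrandom centering. Every band of half-width $c\hat\sigma/\sqrt{nh}$ with fixed $c$ has limiting coverage zero over $\mathcal X\times\mathcal Z$. This includes LZDN's Scheffé band with its factor $(nh)^{-1/2}$ restored, for which they observed undercoverage in simulations.

A Scheffé band is valid on finitely many slices. Suppose that $F$ in Theorem 4.1 has $L$ points and that $nh^5\to0$. Let $c_\alpha$ be the $(1-\alpha)^{1/L}$ quantile of $\chi^2_{k+1}$. The bias is negligible uniformly on $\mathcal X\times F$, and $W(\mathbf x,z)^2\le|G_z|^2$, so

$$
\liminf_{n\to\infty}P\Big\{|\hat\eta-\eta|\le\hat\sigma\sqrt{c_\alpha/(nh)}\ \text{ on }\mathcal X\times F\Big\}\ge1-\alpha. \tag{4.2}
$$

Inverting this band gives a confidence region for the part of the effective dose set $\{(\mathbf x,z):\pi(\eta(\mathbf x,z))=p\}$ that lies in $\mathcal X\times F$.

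## 5. Examples

In both examples $k=1$, $\beta=0$, and $X$ is uniform on $[-1,1]$ and independent of $Z$. The kernel is $K(t)=\frac34(1-t^2)_+$, so $\nu_0=3/5$. All hypotheses of LZDN hold, and all interior points are regular.

**Example 5.1 (the covariance).** Let $Z$ be uniform on $[0,1]$ and $\gamma=0$. Then $w(\eta)=1/4$, $J=\operatorname{diag}(1/12,1/4)$ and $\Psi=\operatorname{diag}(7.2,\,2.4)$. For distinct values of $z$, LZDN's (A.18) gives the covariance

$$
\Upsilon(x,x')=\frac{xx'}{E\{w(\eta)X^2\}}=12xx'.
$$

At the points $(1,1/3)$ and $(1,2/3)$ their limiting covariance matrix is therefore

$$
\begin{pmatrix}9.6&12\\12&9.6\end{pmatrix}.
$$

It has the eigenvalue $-2.4$, and the corresponding correlation in their (4.3) is $5/4$. Thus no estimator satisfies either theorem with the printed formulas.

Their process limit also fails for a reason that does not involve the value of $\Psi$. Since $\Upsilon(0,0)=0$, the variables $W(0,z)$ would be independent standard normals, and hence almost surely unbounded in $z$.

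**Example 5.2 (the bias).** Let $Z$ be uniform on $[-1,1]$, $\gamma(u)=u^4$ and $z=0$. Then $\theta_0=0$ and $\gamma''(0)=0$, so LZDN's bias formula gives zero. At $\theta_0$, the negative Hessian of $E\ell_n$ is $\frac18\operatorname{diag}(1/3,1,\mu_2)$ and its gradient is

$$
E\big[K_h\mathbf V\{\pi(h^4T^4)-\tfrac12\}\big]=\tfrac18\mu_4h^4(0,1,0)^T+o(h^4).
$$

By (A.2) below, $b_h(x,0)=\mu_4h^4\{1+o(1)\}$. For $h=n^{-1/10}$ we have $h\to0$ and $nh\to\infty$, yet $\sqrt{nh}\,b_h\sim\mu_4n^{1/20}$. By (3.1), the estimator centered by the printed formula and scaled by $\sqrt{nh}$ tends to infinity in probability.

## 6. Discussion

We maximize (2.1) without constraint. If $\boldsymbol\beta$ is restricted to a compact set with the true value in its interior, the constrained and unconstrained maximizers agree with probability tending to one. Section 2 of LZDN also describes a profile estimator with a single global $\hat{\boldsymbol\beta}$. That is not the estimator treated in their proof, and our theorems do not cover it.

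We do not construct a band over a continuum of values of $z$. By Theorem 4.1, its critical value must grow with $n$. Claeskens and Van Keilegom (2003) and Zhang and Peng (2010) obtain such bands for related local likelihood estimators under further conditions. LZDN's bootstrap critical value depends on $n$, so our results do not refute that procedure, but it needs a justification other than their Theorem 4.1.

## Appendix

The proof of Theorem 3.1 uses the Lindeberg–Feller theorem in the following form (van der Vaart (1998, Proposition 2.27)). For each $n$, let $\xi_1,\dots,\xi_n$ be i.i.d. mean-zero vectors. If their covariance tends to $\Sigma$ and $E(|\xi_1|^2;|\xi_1|>\epsilon\sqrt n)\to0$ for every $\epsilon>0$, then $n^{-1/2}\sum_i\xi_i\to_dN(0,\Sigma)$.

**Lemma A.1.** *Let $Q$ be a finite measure on pairs $(v,y)$ with $|v|\le R$ and $y\in\{0,1\}$, and let*

$$
\ell(\theta)=\int\{yv^T\theta-\log(1+e^{v^T\theta})\}\,dQ .
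$$

*Let $S=\nabla\ell(\theta^*)$ and $H=-\nabla^2\ell(\theta^*)$ at some point $\theta^*$. If $H\succeq\lambda I$ and $|S|<\lambda/(eR)$, then $\ell$ has a unique maximizer $\theta^*+\delta$. It satisfies $|\delta|\le e|S|/\lambda$ and $\delta=\bar H^{-1}S$, where*

$$
e^{-R|\delta|}H\preceq\bar H\preceq e^{R|\delta|}H. \tag{A.1}
$$

**Proof.** For any $\delta$,

$$
\nabla\ell(\theta^*+\delta)=S-\bar H\delta,\qquad \bar H=\int\!\!\int_0^1w(v^T\theta^*+tv^T\delta)\,dt\;vv^T\,dQ .
$$

Since $|(\log w)'|=|1-2\pi|\le1$, this $\bar H$ satisfies (A.1). On the sphere $|\delta|=1/R$ we get

$$
\delta^T\nabla\ell(\theta^*+\delta)\le|\delta|\{|S|-\lambda/(eR)\}<0 .
$$

So the maximum of $\ell$ over the ball $|\delta|\le1/R$ is attained in the interior. There $\bar H\delta=S$ and $\bar H\succeq(\lambda/e)I$. Because $w>0$ and $H\succ0$, the function $\ell$ is strictly concave, and this critical point is its only maximizer. ∎

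In particular, if $R$ and $\lambda>0$ are fixed, $H\succeq\lambda I$ and $S\to0$, then

$$
\delta=\{H^{-1}+o(1)\}S. \tag{A.2}
$$

For random $Q$ the same statement holds in probability.

**Proof of Theorem 3.1.** Fix an admissible $z$. Only observations in the window $\{K(T)>0\}$ contribute, and there $|\mathbf V|\le R$ for a constant $R$. Since $f$ is bounded, $EK_h$ and $hEK_h^2$ are bounded. Hence so are $A_h$, $B_h$, $A_h^{-1}$ and $\Sigma_h$ for small $h$.

*Step 1: the population.* Apply the lemma to $E\ell_n$ at $\theta^*=\theta_0$. Uniformly on the window,

$$
\eta-\mathbf V^T\theta_0=\tfrac12\gamma''(z)h^2T^2+o(h^2).
$$

As $w$ and $w'$ are bounded, $H=A_h+O(h^2)$ and

$$
S=E\big[K_h\mathbf V\{\pi(\eta)-\pi(\mathbf V^T\theta_0)\}\big]=\tfrac12\gamma''(z)h^2E\{K_hw(\eta)T^2\mathbf V\}+o(h^2).
$$

So $\theta_h$ exists and is unique for small $h$, and (A.2) gives

$$
\theta_h-\theta_0=\tfrac12\gamma''(z)h^2A_h^{-1}E\{K_hw(\eta)T^2\mathbf V\}+o(h^2)=O(h^2). \tag{A.3}
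$$

In particular, $\eta-\mathbf V^T\theta_h=O(h^2)$ uniformly on the window.

*Step 2: the sample.* Apply the lemma to $\ell_n$ at $\theta^*=\theta_h$, writing $S_n$ and $H_n$ for $S$ and $H$. By the definition of $\theta_h$ we have $ES_n=0$, and by Step 1 we have $EH_n=A_h+O(h^2)$. Each entry of $S_n$ and $H_n$ is an average of i.i.d. terms bounded by a constant times $K_h$, so it has variance $O\{1/(nh)\}$. Therefore $\hat\theta$ exists and is unique with probability tending to one, and (A.2) gives

$$
\sqrt{nh}\,(\hat\theta-\theta_h)=A_h^{-1}\frac1{\sqrt n}\sum_{i=1}^n\xi_i(z)+o_P(1),\qquad \xi(z)=\sqrt h\,K_h\mathbf V\{Y-\pi(\mathbf V^T\theta_h)\}. \tag{A.4}
$$

*Step 3: the limit.* The vector $\xi(z)$ has mean zero. On the window,

$$
E\big[\{Y-\pi(\mathbf V^T\theta_h)\}^2\mid\mathbf X,Z\big]=w(\eta)+O(h^4),
$$

so $\xi(z)$ has covariance $B_h+o(1)$. For $z\ne z'$ the windows are eventually disjoint, and then $\xi(z)\xi(z')^T=0$ identically. Hence the vector with coordinates $(\tilde{\mathbf x}_l^T,0)A_h(z_l)^{-1}\xi(z_l)$ has covariance $\Sigma_h+o(1)$.

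Its norm is at most a constant times $\max_l|\xi(z_l)|$. Since $|\xi(z)|\le Rh^{-1/2}K(T)$,

$$
E\big(|\xi(z)|^2;\,|\xi(z)|>\epsilon\sqrt n\big)\le R^2\|f\|_\infty\int K^2(t)\,1\{RK(t)>\epsilon\sqrt{nh}\}\,dt\to0. \tag{A.5}
$$

The Lindeberg–Feller theorem and (A.4) now give (3.1). This proves (i).

*Step 4: the constants.* Let $z$ be regular. The function $J$ is bounded, and $J(z+ht)\to J(z)$ in measure on the support of $K$. By dominated convergence, for $m=1,2$ and $j\ge0$,

$$
h^{m-1}E\{K_h^mT^jw(\eta)\tilde{\mathbf X}\tilde{\mathbf X}^T\}=\int K^m(t)t^jJ(z+ht)\,dt\to J(z)\int K^m(t)t^j\,dt .
$$

The integrals with odd $j$ vanish, and the last entry of $\tilde{\mathbf X}$ is 1. Let $\kappa>0$ be the last diagonal entry of $J(z)$, and let $\mathbf e$ be the $(k+1)$th coordinate vector of $\mathbb R^{k+2}$. Then

$$
A_h\to A=\operatorname{diag}\{J(z),\mu_2\kappa\},\qquad B_h\to\operatorname{diag}\{\nu_0J(z),\nu_2\kappa\},\qquad E\{K_hw(\eta)T^2\mathbf V\}\to\mu_2A\mathbf e .
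$$

Since $A\succ0$, the point $z$ is admissible and $\Psi_h\to\nu_0J(z)^{-1}$. By (A.3), $\theta_h-\theta_0=\frac12\mu_2\gamma''(z)h^2\mathbf e+o(h^2)$. Finally, $\sqrt{nh}\,o(h^2)\to0$ when $nh^5=O(1)$. This proves (ii). ∎

The comparison behind (A.1) also places $-\nabla^2\ell_n(\hat\theta)$ between $e^{\mp R|\hat\theta-\theta_h|}H_n$. At a regular point it therefore tends to $A$ in probability, which proves the consistency of the estimator $\hat\Psi$ proposed in Section 3.

**Proof of Corollary 3.2.** Fix $z=z_l$ and put $D_n=|S_n|+\|H_n-EH_n\|$. There are constants $c,C>0$ such that, for small $h$, on the event $\{D_n<c\}$ Lemma A.1 gives $|\hat\theta-\theta_h|\le CD_n$ and $\bar\theta=\hat\theta$. This event has probability tending to one, so (3.1) holds for $\bar\eta$. Off the event, $|\bar\theta-\theta_h|\le2M\le2MD_n/c$. It thus suffices to show that $nhD_n^2$ is uniformly integrable.

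Each entry of $\sqrt{nh}\,S_n$ and of $\sqrt{nh}\,(H_n-EH_n)$ has the form $n^{-1/2}\sum_i(\zeta_i-E\zeta_i)$, with $|\zeta_i|$ at most a constant times $h^{-1/2}K(T_i)$. The variances are bounded and $E\zeta_i\to0$, so the Lindeberg condition holds as in (A.5). Every subsequence therefore has a further subsequence along which the entry converges to a normal law, with convergence of second moments.

Nonnegative integrable variables that converge in distribution, with means converging to the finite mean of the limit, are uniformly integrable (Billingsley (1999, Theorem 3.6)). Applied along these subsequences, this shows that the square of each entry is uniformly integrable. ∎

**Proof of Theorem 4.1.** (i) Let $\zeta_n(z)$ be the first $k+1$ coordinates of $\sqrt{nh}\{\hat\theta(z)-\theta_h(z)\}$. The vectors $\tilde{\mathbf x}$, $\mathbf x\in\mathbb R^k$, span $\mathbb R^{k+1}$. So Theorem 3.1 shows that $(\zeta_n(z))_{z\in F}$ converges in distribution to $(\Psi(z)^{1/2}G_z)_{z\in F}$. Now

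$$
W_n(\mathbf x,z)=\frac{\tilde{\mathbf x}^T\zeta_n(z)}{\{\tilde{\mathbf x}^T\hat\Psi(z)\tilde{\mathbf x}\}^{1/2}}
$$

depends on $\mathbf x$ only through $\tilde{\mathbf x}/|\tilde{\mathbf x}|$. It is therefore continuous in $(\zeta_n,\hat\Psi)$, uniformly in $\mathbf x$, wherever $\hat\Psi$ is positive definite. The continuous mapping theorem gives the result.

(ii) Take distinct $z_1,\dots,z_L\in F$. Put $\sigma_l^2=\tilde{\mathbf x}^T\Psi(z_l)\tilde{\mathbf x}$ and $U_{nl}=\tilde{\mathbf x}^T\zeta_n(z_l)/\sigma_l$. By Theorem 3.1, $(U_{nl})_l\to_dN(0,I_L)$. The convergence is uniform over rectangles, because the limiting distribution function is continuous.

With probability tending to one, $\hat\sigma(\mathbf x,z_l)\le2\sigma_l$ for all $l$. On that event, $|W_n(\mathbf x,z_l)|\le M$ confines $U_{nl}$ to a nonrandom interval of length $4M$, whichever nonrandom centering is used. Such an interval has standard normal probability at most $2\Phi(2M)-1$. Hence

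$$
\limsup_{n\to\infty}P\Big\{\sup_{z\in F}|W_n(\mathbf x,z)|\le M\Big\}\le\{2\Phi(2M)-1\}^L .
$$

Letting $L\to\infty$ proves the first two assertions.

A weak limit in $\ell^\infty(\mathcal X\times F)$ would have finite norm. By the portmanteau theorem, $P(\|W_n\|_\infty<M)$ would then stay away from zero along the convergent subsequence for some $M$, which is a contradiction. ∎
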